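# Inductive synthesis of fault-tolerant controllers: How many counterexamples are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive fault-tolerant controllers can be designed by counterexample-guided inductive synthesis (CEGIS). In the scheme of Masti, Grande, Peruffo and Fabiani, a learner maximises the trace of an ellipsoid that is invariant for the sampled Jacobians, and a verifier supplies a Jacobian that invalidates it. The loop is known to terminate, and we determine how long it can run. Let $n$ be the state dimension, and $\kappa=\eta/\varepsilon$ the ratio of the learner's size bound to its margin. For an exactly solved learner, bounded system matrices, at most $n$ actuators, and large $n$ and $\kappa$, the worst case is $\kappa^{\Theta(n)}$ iterations. The lower bound already holds without actuation, involves no ties between ellipsoids, and persists if the verifier returns all counterexamples at once. Once $\kappa$ exceeds a constant multiple of $n$, exponentially long runs also occur for quadratic dynamics and, separately, on box domains. If a loss of $n\varepsilon$ in the trace is accepted, other learners need only $O(\min\{n\kappa^2,n^2\log\kappa\})$ verifier calls. Among learners that see the plant only through the verifier, this is optimal up to the factor $\log\kappa$.

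## 1 Introduction

A vehicle that loses a thruster must often finish its mission with the controller it already has. Passive fault-tolerant control prepares for this by fixing one feedback law for all anticipated faults [1]. For a nonlinear plant with saturated inputs, such a law can be sought through linear matrix inequalities (LMIs), one for each Jacobian, fault and saturation pattern. These are far too many to write down.

Masti et al. [2], building on [3], generate them on demand. A learner solves a semidefinite program over the current samples, and a verifier adds the most violated one. Their main theorem states that this loop terminates. Their experiments need 7 and 8 iterations, the latter on a model whose vertex formulation has $2^{25}$ constraints, and they leave scalability open. We ask whether this economy is a property of the method, and how economical any such method can be.

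**Related work:** The termination arguments of [2,3] rest on the separation of successive counterexamples. Such packing arguments give exponential upper bounds, and are familiar from cutting-plane and exchange methods [4,5,6]. For Kelley's method, an example due to Nemirovski gives an exponential lower bound [7, §3.3]. It uses scalar cuts and an unfavourable choice among tied optima. It does not settle the present case, where each counterexample contributes a whole Lyapunov inequality. In the other direction, adding all violated constraints solves a linear program with $d$ variables and unique optima in $d+1$ rounds [8]. One might therefore expect a more generous verifier to remove any difficulty.

Polynomial bounds are known for other learners, based on central points [9], gradient steps [10] or norm minimisation [11,12]. Our upper bounds in §5 adapt these standard techniques. The main novelty lies in the lower bounds.

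**Contribution:**

*i)* The loop of [2] takes $\kappa^{\Theta(n)}$ iterations in the worst case, under the assumptions in the abstract. On the hard instances, no choice of counterexamples shortens the run (Proposition 2.1 and Theorem 3.5).

*ii)* For $\kappa\ge60(v+1)$, there is a quadratic plant with $9v+8$ states on which the loop visits all $2^v$ vertices of a cube (Theorem 4.1). This is an analogue of the Klee–Minty example [13]. Exponential runs also occur on box domains (Theorem 4.2).

*iii)* Allowing a loss of $n\varepsilon$ in the trace, a least-norm learner needs $O(n\kappa^2)$ calls for bounded system matrices, however many actuators and faults there are (Theorem 5.1).

*iv)* For $\kappa$ above an absolute constant, every learner restricted to verifier calls needs order $\min\{n\kappa^2,n^2\}$ of them, even if it is randomised (Theorem 5.2).

In the hard instances, each counterexample has two rows. One refutes the current ellipsoid. The other tilts the learner's objective very slightly, and so dictates its next mistake. The tilts that would end the run early are hidden inside the margin $\varepsilon$, where the verifier cannot report them.

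We recall the loop in §2 and prove the main lower bound in §3. Quadratic plants and boxes are treated in §4, and other learners in §5.

#### Notation

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The coordinate vectors are $e_j$, and $\Pi_K$ is the Euclidean projection onto a convex set $K$. Scalar functions act on symmetric matrices through their eigenvalues.

## 2 Problem formulation and preliminaries

### 2.1 System description

Consider
$$x(t+1)=f(x(t))+g(x(t),\phi(t))\,u(t).$$
The state lies in a bounded polytope $\mathscr D=\{x\in\mathbb R^n: l_ix\le1\text{ for all }i\}$, and the $p$ inputs satisfy $|u_i|\le\bar u_i$. The actuator efficiencies $\phi$ range over a compact set $\Phi\subseteq[0,1]^p$. The synthesis uses the compact set
$$\Omega=\{(Df(x),g(x,\phi)):x\in\mathscr D,\ \phi\in\Phi\}.$$
Let $\Gamma\ge1$ bound $\|[A\ B]\|$ on $\Omega$.

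In [2], $B$ is written as a derivative of $g$. The distinction does not affect our theorems: the upper bounds hold for every compact $\Omega$, and the lower bounds use $g\equiv0$. We do not require the rows $l_i$ to be independent, since this fails for every bounded polytope.

### 2.2 The synthesis loop

Fix $\tau\in[1/2,1)$ and $0<\varepsilon\le\min\{\eta,1-\tau\}$, and put $\kappa=\eta/\varepsilon$. A *candidate* is a triple $w=(Q,Y,Z)$ with
$$0\preceq Q\preceq\eta I,\quad \|Y\|,\|Z\|\le\frac\eta2,\quad l_iQl_i^\top\le1,\quad\begin{bmatrix}\bar u_i^2&z_i\\ z_i^\top&Q\end{bmatrix}\succeq0,\tag{1}$$
where the $z_i$ are the rows of $Z$. It describes the ellipsoid $x^\top Q^{-1}x\le1$ and the gain $YQ^{-1}$. Saturation is modelled by the $2^p$ diagonal matrices $E$ with entries in $\{0,1\}$ [14]. Define
$$\Xi=\begin{bmatrix}\tau Q&M^\top\\ M&Q\end{bmatrix},\qquad M=AQ+B\big(EY+(I-E)Z\big),$$
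and $\lambda(w;A,B)=\min_E\lambda_{\min}(\Xi)$. We omit the decoupled block $(1-\tau)I$ of [2], which does not change the loop.

A pair $(A,B)\in\Omega$ is a *counterexample* if $\lambda(w;A,B)\le0$. A candidate with no counterexample is *valid*. Given samples $\mathcal S\subseteq\Omega$, the learner solves
$$\max\ \operatorname{trace}Q\quad\text{s.t. (1) and }\ \lambda(w;A,B)\ge\varepsilon\ \text{ for all }(A,B)\in\mathcal S.\tag{2}$$

**Algorithm 1** (Masti et al. [2]). Start with one sample and repeat:

- **(L)** Solve (2). Stop if it is infeasible.
- **(V)** Minimise $\lambda(w;\cdot)$ globally over $\Omega$. If the minimum is positive, return $w$. Otherwise add a minimiser to $\mathcal S$.

All optimisation problems are assumed to be solved exactly.

### 2.3 A general upper bound

**Proposition 2.1.** *Algorithm 1 stops within $1+2^p(24\Gamma\kappa)^{3n+p}$ iterations, whichever counterexamples the verifier returns.*

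*Proof.* For a counterexample $(A,B)$, choose $E$ and a unit vector $\xi=(\xi_1,\xi_2)$ with $\xi^\top\Xi\xi\le0$. Put $z=[A\ B]^\top\xi_2/\Gamma$, so that $|z|\le1$. For every candidate,
$$\xi^\top\Xi\xi=\tau\xi_1^\top Q\xi_1+\xi_2^\top Q\xi_2+2\Gamma z^\top\begin{bmatrix}Q\\ EY+(I-E)Z\end{bmatrix}\xi_1.$$
The stacked matrix has norm at most $2\eta$, so this expression is $8\eta\Gamma$-Lipschitz in $(\xi,z)$.

At a given iterate, the expression is nonpositive for the new counterexample and at least $\varepsilon$ for all earlier ones. Thus the points $(\xi,z)$ associated with one $E$ are $1/(8\Gamma\kappa)$-separated. They lie in a ball of radius $\sqrt2$ in $\mathbb R^{3n+p}$, and comparing volumes proves the claim. ∎

## 3 Worst-case behaviour of the maximum-trace loop

In §§3–4 we take $g\equiv0$ and write $\lambda(Q,A)$. After rescaling the state, we may assume
$$\eta=3/2,\qquad\varepsilon=3/(2\kappa).$$
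Our hypotheses will imply $\varepsilon\le1/80$. The function $\lambda(Q,\cdot)$ is concave and $\eta$-Lipschitz.

For $t>\varepsilon/\tau$, put
$$\psi(t)=\frac{t^2}{\tau t-\varepsilon},\qquad\text{so that}\quad\psi'(t)=\frac1\tau\left(1-\frac{\varepsilon^2}{(\tau t-\varepsilon)^2}\right).$$
This function is strictly convex, and it increases on $[1/2,3/2]$. If $\tau Q\succ\varepsilon I$, a Schur complement gives
$$\lambda(Q,A)\ge\varepsilon\iff A\psi(Q)A^\top\preceq Q-\varepsilon I.\tag{3}$$
Similarly, for $Q\succ0$,
$$\lambda(Q,A)\ \text{ has the sign of }\ \lambda_{\min}(\tau Q-AQA^\top).\tag{4}$$

### 3.1 Learner's task

We first linearise the constraint imposed by a single row of $A$.

**Lemma 3.1.** *Let row $s$ of $A$ be $a^\top$. Suppose that $\tau Q^\circ\succ\varepsilon I$ and $Q^\circ_{ss}=\varepsilon+a^\top\psi(Q^\circ)a$. If $\lambda(Q,A)\ge\varepsilon$, then $\Delta=Q-Q^\circ$ satisfies*
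$$\tau\Delta_{ss}\ge a^\top\Delta a-\tilde a^\top\Delta\tilde a,\qquad\tilde a=\varepsilon(\tau Q^\circ-\varepsilon I)^{-1}a.$$

*Proof.* Let $\xi=(a+\tilde a)/\tau=(\tau Q^\circ-\varepsilon I)^{-1}Q^\circ a$. Evaluating $\Xi-\varepsilon I\succeq0$ on $(-\xi,e_s)$ gives
$$Q_{ss}\ge\varepsilon+\varepsilon|\xi|^2+(a^\top Qa-\tilde a^\top Q\tilde a)/\tau.$$
The two sides are equal at $Q^\circ$, and subtraction gives the claim. ∎

Next we build a domain whose ellipsoids of nearly maximal trace include an $m$-dimensional cube of diagonal matrices. Let $m\ge1$ and $n\ge4m+4$. Label the coordinates
$$\alpha_i,\bar\alpha_i,\beta_i,\bar\beta_i\quad(i=1,\dots,m),\qquad r,\ o,\ s,\ \bar s,$$
and call any remaining ones $\theta_1,\theta_2,\dots$. The *groups* are the sets $\{\alpha_i,\bar\alpha_i\}$, $\{\beta_i,\bar\beta_i\}$, $\{r\}$, $\{o\}$ and $\{s,\bar s\}$.

Put $\gamma=1/(2n+4)$, $h_s=1+\gamma$, and $h_j=1$ for $j\ne s$. For $R\ge2$, define $\mathscr D$ by
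$$\sum_{j\in G\cup G'}\sqrt{h_j}\,|x_j|\le\sqrt{|G|+|G'|}\quad\text{for all groups }G\ne G',\tag{5}$$
$$|x_{\alpha_i}|+|x_{\bar\beta_i}|\le\sqrt2,\qquad|x_{\beta_i}|+|x_{\bar\alpha_i}|\le\sqrt2,\qquad|x_{\theta_l}|\le R.\tag{6}$$
Expanding the absolute values gives $O(n^2)$ linear inequalities. This polytope contains the ball of radius $0.9$.

For $y\in[1/2,3/2]^m$ and $q\in[1,5/4]$, let $Q(y,q)$ be diagonal with the following entries.

| Coordinate | $\alpha_i,\beta_i$ | $\bar\alpha_i,\bar\beta_i$ | $r,o$ | $s$ | $\bar s$ | $\theta_l$ |
|---|---|---|---|---|---|---|
| Entry | $y_i$ | $2-y_i$ | $1$ | $q$ | $2-(1+\gamma)q$ | $3/2$ |

All entries lie in $[1/2,3/2]$, and $(Q(y,q),0,0)$ satisfies (1).

The samples will have the form
$$A(a,c)=e_sa^\top+e_oc^\top.$$
Here the *steering row* $a$ is supported on the coordinates $r,\alpha_i,\bar\alpha_i$, and the *test row* $c$ on $\beta_i,\bar\beta_i,\theta_l$. With $Q=Q(y,q)$, set
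$$S(a,y)=\varepsilon+a^\top\psi(Q)a,\qquad V(c,y)=c^\top Qc/\tau.$$
Neither quantity depends on $q$.

**Lemma 3.2.** *Let $\lambda=\lambda(Q(y,q),A(a,c))$.*

1. *If $\lambda\ge\varepsilon$, then $S(a,y)\le q$.*
2. *If $S(a,y)\le q$ and $V(c,y)\le1-5\varepsilon$, then $\lambda\ge\varepsilon$.*
3. *If $V(c,y)>1$, then $\lambda<0$.*

*Proof.* The two rows have disjoint supports. Hence (3) reduces to $S\le q$ and $c^\top\psi(Q)c\le1-\varepsilon$. Parts 1 and 2 follow, since
$$\psi(t)\le\frac{t}{\tau(1-4\varepsilon)}\quad\text{for }t\ge\tfrac12.\tag{7}$$
Part 3 follows from the $(o,o)$ entry in (4). ∎

Let $b$ be supported on the $\alpha_i,\bar\alpha_i$. We say that $b$ *selects* $y$ if $y$ is the unique minimiser over $[1/2,3/2]^m$ of
$$\sum_i\big(b_{\alpha_i}^2\psi(y_i)+b_{\bar\alpha_i}^2\psi(2-y_i)\big).\tag{8}$$
By strict convexity, every $y$ is selected by $b_{\alpha_i}=\psi'(y_i)^{-1/2}$ and $b_{\bar\alpha_i}=\psi'(2-y_i)^{-1/2}$.

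Suppose that $b_k$ selects $y_k$ for $k=1,\dots,N$. With $\rho=\sqrt{(1-\varepsilon)(\tau-\varepsilon)}$, define
$$a_k=(\rho+k\delta)e_r+\delta b_k,\qquad Q_k=Q\big(y_k,S(a_k,y_k)\big).\tag{9}$$
The next lemma shows that the newest steering row overrides all earlier ones. Constants in $O(\delta)$ may depend on any data fixed before $\delta$.

**Lemma 3.3.** *The following holds for all sufficiently small $\delta>0$ and all $k\le N$. Suppose that every sample is of the form $A(a_j,c)$ with $j\le k$ and $V(c,y_k)\le1-5\varepsilon$, and that $j=k$ occurs. Then $Q_k$ is the unique optimal $Q$ in (2).*

*Proof.* **Feasibility.** Since $\varepsilon+\rho^2\psi(1)=1$ and $\rho<1$, small $\delta$ gives $S(a_k,y_k)\in[1,5/4]$ and $|a_k|\le1$. For $j<k$,
$$S(a_k,y_k)-S(a_j,y_k)=2\rho\psi(1)(k-j)\delta+O(\delta^2)>0.$$
So $Q_k$ is feasible by Lemma 3.2.

**State constraints.** Let $Q$ be any feasible matrix, and put $\Delta=Q-Q_k$. Define the deficits
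$$\omega_G=|G|-\sum_{j\in G}h_jQ_{jj}=-\sum_{j\in G}h_j\Delta_{jj},\qquad\omega=\sum_G\omega_G.$$
Fix distinct $j,l\in G\cup G'$. Average the constraints on $Q$ coming from (5) over all sign patterns in which the signs at $j$ and $l$ have a prescribed product. This gives
$$2|Q_{jl}|\le\omega_G+\omega_{G'}.$$
In particular, every family of at least two groups has nonnegative total deficit. There are at least five groups, so
$$\omega\ge0,\qquad\omega_G\le\omega,\qquad|\Delta_{jl}|\le\omega/2\tag{10}$$
for all distinct grouped coordinates $j,l$.

**Newest sample.** Write $a=a_k$, let $q_j$ be the diagonal entries of $Q_k$, and put $\nu_j=\varepsilon/(\tau q_j-\varepsilon)\in(0,1)$. Lemma 3.1 gives
$$\Delta_{ss}\ge\sum_{j,l}a_ja_l\frac{1-\nu_j\nu_l}{\tau}\Delta_{jl}.\tag{11}$$
The fractions lie in $(0,2]$, and equal $\psi'(q_j)$ when $j=l$. By (10), the off-diagonal terms sum to at least $-n\omega$. The term for $r$ is at least $-2a_r^2\omega$.

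Now take $G=\{j,l\}=\{\alpha_i,\bar\alpha_i\}$, ordered so that $t_j=a_j^2\psi'(q_j)$ is at most $t_l=a_l^2\psi'(q_l)$. Its two diagonal terms sum to
$$-t_l\omega_G+(t_j-t_l)\Delta_{jj}.$$
If $t_j<t_l$, optimality in (8) forces $q_j=3/2=\eta$, and hence $\Delta_{jj}\le0$. In either case the sum is at least $-2a_l^2\omega$. Altogether, $\Delta_{ss}\ge-(n+2)\omega$.

**Optimality and uniqueness.** We obtain
$$\operatorname{trace}\Delta=-\omega-\gamma\Delta_{ss}+\sum_l\Delta_{\theta_l\theta_l}\le-\frac\omega2+\sum_l\Delta_{\theta_l\theta_l}\le0.$$
Thus $Q_k$ is optimal. If $Q$ is also optimal, then $\omega$, every $\Delta_{\theta_l\theta_l}$ and $\Delta_{ss}$ vanish. By (10), all deficits vanish and $Q$ is diagonal on the grouped coordinates. The $\theta$-rows of $\eta I-Q\succeq0$ vanish because their diagonal entries do. The constraints from (6) then give $Q_{\alpha_i\alpha_i}=Q_{\beta_i\beta_i}$.

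Hence $Q=Q(y,S(a_k,y_k))$ for some $y$. Lemma 3.2 yields $S(a_k,y)\le S(a_k,y_k)$, so $y=y_k$. ∎

### 3.2 Verifier's task

The prescribed rows must occur as gradients of the dynamics, without creating other counterexamples.

**Lemma 3.4.**

1. *Let $K\subset\mathbb R^n$ be a polytope and $\nu>0$. There is a smooth $F$ with $F(0)=0$ whose gradient is $2$-Lipschitz, takes values in $K$, and stays within $\nu$ of $\Pi_K(2x)$. Each vertex $c$ of $K$ equals $\nabla F(x)$ for some $x$ within $\nu$ of $c/2$.*
2. *Let $U_1,\dots,U_N$ be disjoint compact sets independent of $\delta$, and let $a_k=a_0+O(\delta)$. There is a smooth $H$ with $H(0)=0$ and $\nabla H=a_k$ on $U_k$. Uniformly in $x$, it satisfies $\nabla H=a_0+O(\delta)$ and $\nabla^2H=O(\delta)$.*

*Proof.* The function $|x|^2-\frac14\operatorname{dist}(2x,K)^2$ has gradient $\Pi_K(2x)$. This gradient equals a vertex $c$ on a cone with apex $c/2$ and nonempty interior. Convolve with a mollifier of sufficiently small support, and subtract a constant, to obtain $F$.

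For part 2, take smooth functions $\chi_k$ with disjoint compact supports, equal to one near $U_k$. Set $H(x)=a_0^\top x+\sum_k\chi_k(x)(a_k-a_0)^\top x$. ∎

### 3.3 Analysis of the loop

**Theorem 3.5.** *Let $n\ge8$, $m=\lfloor n/4\rfloor-1$ and $\kappa\ge10^4$. There exist*

- *a symmetric polytope $\mathscr D\subseteq[-2\sqrt\eta,2\sqrt\eta]^n$ with $O(n^2)$ facets, and*
- *a smooth $f$ with $f(0)=0$, $\|Df\|\le2$, and $Df$ Lipschitz with constant $4/\sqrt\eta$,*

*such that Algorithm 1, with $g\equiv0$ and initial sample $(Df(0),0)$, runs for at least*
$$\frac1\kappa\left(\frac{\kappa}{6600}\right)^{m/2}$$
*iterations and then returns a valid candidate. The optimal $Q$ is unique at every iteration. The same run results if step (V) adds any nonempty set of counterexamples, including all of them.*

*Proof.* We work in the normalised coordinates, with the domain (5)–(6) and $R=2$.

**Targets.** Take a maximal $8\sqrt{\varepsilon m}$-separated subset of $[1,3/2]^m$. A ball of radius $t$ has volume at most $(2\pi et^2/m)^{m/2}$. So this subset has at least
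$$(512\pi e\varepsilon)^{-m/2}\ge(\kappa/6600)^{m/2}$$
points. Their squared norms lie in $[m,9m/4]$. Divide this range into at most $\kappa$ intervals of length at most $5\varepsilon m$, and let $y_1,\dots,y_{N-1}$ be the points in the most populated one. Then $N$ exceeds the claimed bound. Put $y_N=(1/2,\dots,1/2)$.

For distinct $j,k<N$,
$$\frac{y_j^\top y_k}{|y_j|^2}=1-\frac{|y_j-y_k|^2+|y_j|^2-|y_k|^2}{2|y_j|^2}\le1-\frac{59\varepsilon m}{9m/2}\le1-13\varepsilon.$$
For $k=N$ the ratio is at most $1/2$.

**Test rows.** Let $c_1=0$. For $k<N$, let $c_{k+1}$ have entry $\sqrt{\tau(1+\varepsilon)y_{k,i}}/|y_k|$ at $\beta_i$ and zero elsewhere. Then
$$V(c_{k+1},y_k)=1+\varepsilon\quad(k<N),\qquad V(c_j,y_k)\le1-12\varepsilon\quad(j\ne k+1).\tag{12}$$
Since $V(\cdot,y)$ is convex, $c_2,\dots,c_N$ are vertices of $K=\operatorname{conv}\{c_j\}$. Also, $|c_j|^2\le1+\varepsilon$.

Take $F$ from Lemma 3.4 with $\nu=0.1$. Define $U_1=\{0\}$ and
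$$U_{k+1}=\{x\in\mathscr D:V(\nabla F(x),y_k)\ge1-5\varepsilon\},\qquad k=1,\dots,N.$$
By (12), $U_{N+1}$ is empty. Write $\nabla F(x)$ as a convex combination of the $c_j$. If $x\in U_{k+1}$, then (12) forces the weight of $c_{k+1}$ to be at least $7/13>1/2$. Thus $U_2,\dots,U_N$ are disjoint. They exclude the origin, because $|\nabla F(0)|\le0.1$.

**Plant.** Choose $b_k$ selecting $y_k$, and define $a_k$ and $Q_k$ by (9). Take $H$ from Lemma 3.4 with $a_0=\rho e_r$, and set
$$f=e_sH+e_oF.$$
For small $\delta$, the Jacobian has norm at most $2$ and Lipschitz constant at most $3$. Undoing the normalisation gives the stated bounds.

**Run.** We claim that the samples at iteration $k$ come from $U_1\cup\dots\cup U_k$, with at least one from $U_k$. This holds for $k=1$. Assume it for $k$. No sampled point lies in $U_{k+1}$, so Lemma 3.3 applies and the learner returns $Q_k$.

If $x\notin U_{k+1}$, Lemma 3.2 gives $\lambda(Q_k,A(a_k,\nabla F(x)))\ge\varepsilon$. Therefore
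$$\lambda(Q_k,Df(x))\ge\varepsilon-O(\delta)>0.$$
So every counterexample comes from $U_{k+1}$. For $k<N$ one exists, at a point where $\nabla F=c_{k+1}$. This proves the claim for $k+1$. At $k=N$ there is no counterexample. ∎

Together with Proposition 2.1, this gives the worst case $\kappa^{\Theta(n)}$ for large $n$, $\kappa\ge10^4$, $p\le n$ and fixed $\Gamma\ge2$. The values $\eta=50$, $\varepsilon=10^{-4}$ and $\tau=0.999$ used in [2] are covered. For them, the lower bound grows faster than $1.7^n$.

**Remark 3.6** (An unstable plant with actuator faults). In the normalised construction, add a state $x_0$ as a further one-element group, with
$$x_0^+=\tfrac32x_0+b(\phi_1u_1+\phi_2u_2),\qquad b=\frac{3/2-\rho}{t},\qquad t=\frac\eta{2\sqrt2}.$$
Let $\bar u=(1,1)$ and allow one faulty actuator at a time. Start the loop from two samples, namely the linearisations at the origin under the two outages.

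The choice $Y=Z=-t(1,1)^\top e_0^\top$ gives $|M_{00}|\le\rho$ under every fault, so the new block has margin $\varepsilon$. The optimality argument of Lemma 3.3 uses only row $s$ of $M$, and still determines $Q$.

The two outage constraints then force $Y_{10},Y_{20}\le-t$. The norm bound forces equality. Both constraints are now tight, which forces all other entries of $Y$ to vanish. The same holds for $Z$. The run is therefore as long as before, and the entire triple $(Q,Y,Z)$ is unique.

## 4 Case studies: quadratic dynamics and box domains

The plant above has a long description, and its domain is not a box. We show that either feature can be removed, using the verifier of Algorithm 1.

### 4.1 A quadratic plant that counts in binary

The vehicle models of [2] have quadratic drift. Their Jacobians are affine in the state, so checking vertices suffices. The loop may nevertheless need exponentially many of them.

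**Theorem 4.1.** *Let $v\ge1$ and $\kappa\ge60(v+1)$. There are a quadratic map $f$ on $\mathbb R^{9v+8}$ with $f(0)=0$, a polytope with $O(v^2)$ facets, and an initial sample for which Algorithm 1, with $g\equiv0$, runs for exactly $2^v$ iterations. This holds however ties are resolved.*

*Proof.* Use (5)–(6) with $v$ coordinates $\theta_l$ and $m=2v+1$. Label the indices $i$ by $0$ and by $(l,1),(l,2)$ for $l=1,\dots,v$. Put $z_l=(1+x_{\theta_l}/R)/2\in[0,1]$. For $k\le N=2^v$, let $z^k$ be the binary expansion of $k-1$, least significant bit first.

**Steering rows.** Let $d_l=\sum_{j<l}(1-z_j)$, and define the affine functions
$$T_{l,1}=\tfrac12-z_l-d_l,\qquad T_{l,2}=d_l-\tfrac12-v(1-z_l),\qquad T_0=\tfrac12-d_{v+1}.$$
At binary points, $1/2\le|T_i|\le v+1/2$. Put
$$b_{\alpha_i}(z)=v+1-T_i,\qquad b_{\bar\alpha_i}(z)=v+1+T_i.$$
On $[1/2,3/2]$, the ratio of two values of $\psi'$ is at most $(1-25\varepsilon^2)^{-1}<1+1/(v+1)$. Thus the $i$-th term of (8) is strictly decreasing if $T_i>0$, and strictly increasing if $T_i<0$. So $b(z^k)$ selects the point $y_k$ whose entries are $3/2$ where $T_i(z^k)>0$, and $1/2$ elsewhere.

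Let $z'$ be the binary successor of $z^k$ modulo $2^v$. At most one of $T_{l,1}(z^k)$ and $T_{l,2}(z^k)$ is positive, and one is positive exactly when $z'_l=1$. Hence
$$y_{k,(l,1)}+y_{k,(l,2)}=1+z'_l.$$
Moreover, $y_{k,0}=3/2$ only for $k=N$. The affine map
$$a(z)=\Big(\rho+\delta+\delta\sum_l2^{l-1}z_l\Big)e_r+\delta b(z)$$
satisfies $a(z^k)=a_k$, as in (9).

**Test rows.** Let $c(z)$ be $\sqrt{\tau(1+\varepsilon)/(v+1)}$ times the vector whose nonzero entries are

- $z_l/\sqrt2$ at $\beta_{l,1}$ and $\beta_{l,2}$,
- $(1-z_l)/\sqrt3$ at $\bar\beta_{l,1}$ and $\bar\beta_{l,2}$,
- $\sqrt{2/3}$ at the coordinate $t=\bar\beta_0$.

For binary $z$,
$$V(c(z),y_k)=\frac{1+\varepsilon}{v+1}\left[\frac23(2-y_{k,0})+\sum_l\Big(\frac{z_l(1+z'_l)}2+\frac{(1-z_l)(3-z'_l)}3\Big)\right].$$
Each of the $v+1$ terms equals $1$ or is at most $2/3$. All equal $1$ exactly when $k<N$ and $z=z^{k+1}$. Since $\varepsilon\le1/(40(v+1))$, the vectors $c_j=c(z^j)$ satisfy (12).

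Fix $\delta$ small. By Lemma 3.2, $\lambda(Q_k,A(a_j,c_j))$ is negative for $j=k+1$ and positive for all other $j$.

**Plant.** Let $J$ consist of $r$, $t$ and all $\alpha_i,\bar\alpha_i$. Choose a vertex $x^*$ of the projection of $\mathscr D$ onto these coordinates, and extend it by zeros. Choose $\ell(x)=\sum_{j\in J}\ell_j(x_j-x_j^*)$ that is nonpositive on $\mathscr D$ and vanishes there only if $x_J=x_J^*$. Put
$$P(x)=(x_t-x_t^*)\big(\ell(x)-\tfrac12\ell_t(x_t-x_t^*)\big).$$
Then $\partial_tP=\ell$. The gradient of $P$ is supported on $J$ and vanishes when $x_J=x_J^*$. Up to a constant ensuring $f(0)=0$, define the quadratic map
$$f(x)=e_s\,a(z)^\top(x-x^*)+e_o\big(c(z)^\top x+\zeta P(x)\big).$$
Its Jacobian is
$$Df=A(a(z),c(z))+\zeta e_o\nabla P^\top+O(1/R).\tag{13}$$
The last term lies in the $\theta$-columns, and its row $s$ vanishes when $x_J=x_J^*$.

**Run.** Fix $k<N$. The function $x\mapsto\lambda(Q_k,Df(x))$ is concave, so its minimisers are convex combinations of minimising vertices of $\mathscr D$. We first omit the last term in (13). For $\zeta=0$, the minimising vertices are exactly those with $z=z^{k+1}$.

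At those vertices, the block of $\Xi$ containing the test row is a positive diagonal matrix bordered by one row and column. All other blocks are positive definite. The negative eigenvalue $\lambda$ is therefore simple. It has eigenvector $(\xi,e_o)$, where
$$\xi_j=-\frac{q_jc_{k+1,j}}{\tau q_j-\lambda}.$$
The support of $\xi$ meets $J$ only in $t$, and $\xi_t<0$. Hence
$$\frac{\partial\lambda}{\partial\zeta}\Big|_{\zeta=0}=\frac{2q_t\xi_t\,\ell(x)}{1+|\xi|^2}.$$
This is positive where $\ell<0$, while $\lambda$ does not depend on $\zeta$ where $\ell=0$. For small $\zeta>0$, every minimising vertex thus has $z=z^{k+1}$ and $x_J=x_J^*$. There are finitely many vertices, so this remains true for the full Jacobian when $R$ is large.

The verifier therefore returns $A(a_{k+1},c_{k+1}+c')$, where $c'=O(1/R)$ is supported on the $\theta_l$. This changes $V$ by $O(R^{-2})$, so (12) still gives the hypothesis of Lemma 3.3.

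Start at a vertex with $z=z^1$ and $x_J=x_J^*$. By induction, the learner returns $Q_1,\dots,Q_N$. For small $\zeta$ and large $R$, all vertices have $\lambda>0$ at $Q_N$, and the loop stops. ∎

### 4.2 A box domain

**Theorem 4.2.** *Let $m\ge2$ be even, $n=m+3$ and $\kappa\ge600m$. There are a box $\mathscr D$, a smooth $f$ with $f(0)=0$, and an initial sample for which Algorithm 1, with $g\equiv0$, runs for at least $N=\lfloor e^{m/32}\rfloor$ iterations. This holds however ties are resolved.*

*Proof.* Assume $N\ge2$. Use coordinates $1,\dots,m,r,s,o$. Bound the first $m$ in absolute value by $1/\sqrt m$, and the others by $2$.

Hoeffding's inequality and a union bound give $u_1,\dots,u_N\in\{\pm1\}^{m/2}$ with $|u_j^\top u_k|\le m/4$ for $j\ne k$. On the first $m$ coordinates, put
$$\sigma_k=(u_k,(-1)^ku_k)/\sqrt m,\qquad c_k=\sqrt{1.1\tau\eta}\,\sigma_k.$$
The unit vectors $\sigma_k$ have mutual inner products at most $1/2$ in absolute value. Consecutive ones are orthogonal.

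**Comparison points.** Let $\mu=\varepsilon/\tau\le1/(200m)$. For $k<N$, write $\sigma=\sigma_{k+1}$ and $t_k=1-k\delta$. Define
$$Q_k^\circ=0.99\,\sigma\sigma^\top+\frac{0.01}{m}I_m+\eta(e_se_s^\top+e_oe_o^\top)+q\,e_re_r^\top+q'(e_r\sigma^\top+\sigma e_r^\top),$$
where $q$ and $q'$ solve the two scalar equations
$$(Q_k^\circ-\mu I)\big(e_r/t_k+\delta t_k\sigma/\mu^2\big)=e_r+\delta\sigma.\tag{14}$$
Thus $q'=O(\delta)$ and $q=t_k+\mu+O(\delta^2)$.

Put $a_k=\rho_k(e_r+\delta\sigma_{k+1})$, with $\rho_k>0$ chosen so that $a_k^\top\psi(Q_k^\circ)a_k=\eta-\varepsilon$. Then
$$\rho_k^2=\frac{\eta-\varepsilon}{\psi(t_k+\mu)}+O(\delta^2).$$
In particular, $a_k=\rho_0e_r+O(\delta)$, where $\rho_0^2=(\eta-\varepsilon)/\psi(1+\mu)$. Set $a_N=a_{N-1}$ and $A_k=e_sa_k^\top+e_oc_k^\top$.

We check (3) for $Q_k^\circ$ and $A_j$ with $j\le k$. Only the block indexed by $s,o$ matters. The eigenvalues of $Q_k^\circ$ are at least $2\mu$, so
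$$c_j^\top\psi(Q_k^\circ)c_j\le\frac2\tau c_j^\top Q_k^\circ c_j\le0.6\eta.$$
For $j<k$, the $(s,s)$ entry has positive slack of order $\delta$, and the off-diagonal entry is $O(\delta)$. For $j=k$, the slack is zero and so is the off-diagonal entry, because $\sigma_k\perp\sigma_{k+1}$. Hence $Q_k^\circ$ is feasible for small $\delta$.

**Optimal points.** Let $Q$ be optimal for the samples $A_1,\dots,A_k$, and put $\Delta=Q-Q_k^\circ$. The constraints (1) give $\Delta_{jj}\le0$ for $j\ne r$. Since $\operatorname{trace}\Delta\ge0$, we have $\Delta_{rr}\ge0$. Lemma 3.1 and (14) give
$$(1-\mu^2/t_k^2)\,\Delta_{rr}\le\delta^2(t_k^2/\mu^2-1)\,\sigma^\top\Delta\sigma.$$
Consequently $\sigma^\top Q\sigma\ge0.99$, and all diagonal entries of $\Delta$ are $O(\delta^2)$.

Let $\bar Q$ be any limit of such optima as $\delta\to0$. Since $\bar Q_{ss}=\bar Q_{oo}=\eta$, both $e_s$ and $e_o$ are eigenvectors. The limiting form $\Xi-\varepsilon I\succeq0$ vanishes on $(-\rho_0(1+\mu)e_r/\tau,\ e_s)$. This vector is therefore in its kernel, which shows that $e_r$ is an eigenvector of $\bar Q$ too.

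The leading $m\times m$ block of $\bar Q$ has trace $1$, of which at most $0.01$ lies on $\sigma^\perp$. Thus
$$\sigma_j^\top\bar Q\sigma_j\le(0.5+0.1)^2\quad\text{for }j\ne k+1.$$
By (4), the value $\lambda(\bar Q,\rho_0e_se_r^\top+e_oc_j^\top)$ is negative for $j=k+1$ and positive otherwise. By compactness, these signs persist with a uniform gap for all optimal $Q$ and small $\delta$, also when $\rho_0e_r$ is replaced by $a_{k+1}$.

**Plant and run.** Take $F$ from Lemma 3.4 for $\operatorname{conv}\{c_j\}$, with $\nu$ small enough that each $c_j$ is attained in the box. The sets
$$U_j=\{x\in\mathscr D:\sigma_j^\top\nabla F(x)\ge0.9|c_j|\}$$
are disjoint, since $|\sigma_i+\sigma_j|\le\sqrt3<1.8$ for $i\ne j$. Take the corresponding $H$, set $f=e_sH+e_oF$, and start from $A_1$.

Write $\nabla F(x)$ as a convex combination of the $c_j$. Outside $U_{k+1}$, the weight of $c_{k+1}$ is below $14/15$. There, concavity gives
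$$\lambda(Q,Df(x))\ge\tfrac{14}{15}\lambda(Q,A_{k+1})-O(\delta)>\lambda(Q,A_{k+1}).$$
Inside $U_{k+1}$ we have $\nabla H=a_{k+1}$, and concavity shows that the minimum is attained only where $\nabla F=c_{k+1}$. The verifier therefore returns $A_{k+1}$ for every $k<N$. ∎

## 5 Learners with a near-optimal number of calls

We return to general $g$, $\Omega$ and $\eta$. Let $J_\varepsilon$ be the value of (2) for $\mathcal S=\Omega$, with $J_\varepsilon=-\infty$ if that problem is infeasible. Consider the following task.

> **(P)** Return a valid candidate with $\operatorname{trace}Q\ge J_\varepsilon-n\varepsilon$, or correctly report that $J_\varepsilon=-\infty$.

Algorithm 1 solves (P) without using the tolerance $n\varepsilon$. That tolerance amounts to $\varepsilon$ per eigenvalue, the size of the margin already present in (2).

### 5.1 Two learners

The pattern $E=0$ shows that replacing $Y$ by $Z$ preserves feasibility, a familiar fact in saturated design [14]. We may therefore set $Y=Z$ and write $w=(Q,Z)$. Each sample then contributes one LMI instead of $2^p$.

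**Algorithm 2.** Set $\mathcal S=\emptyset$ and $t=0$, and repeat:

- **(L)** Minimise $\|Q\|_F^2+\|Z\|_F^2$ subject to the constraints of (2) and $\operatorname{trace}Q\ge t$. If this is infeasible, return the stored candidate, or report infeasibility if none is stored.
- **(V)** If there is a counterexample, add one to $\mathcal S$. Otherwise store $w$ and set $t=\operatorname{trace}Q+n\varepsilon$.

**Theorem 5.1.** *For every compact $\Omega$ and every choice of counterexamples:*

1. *Algorithm 2 solves (P) with at most $1+5\Gamma^2n\kappa^2$ verifier calls.*
2. *A centre-of-gravity learner solves (P) with at most $1+2.2\,d\ln(8\Gamma\kappa)$ calls, where $d=n(n+1)/2+np$.*

*Proof.* The feasible sets of Algorithm 2 are convex and nested. Their least-norm points therefore satisfy
$$\|w_{k+1}\|_F^2\ge\|w_k\|_F^2+\|w_{k+1}-w_k\|_F^2.$$
The map $w\mapsto\lambda(w;A,B)$ is $2\Gamma$-Lipschitz. A counterexample thus forces a step of length at least $\varepsilon/(2\Gamma)$. Raising $t$ forces a step of length at least $\sqrt n\,\varepsilon$. Since $\|w\|_F^2\le5n\eta^2/4$, the first bound follows. At termination $J_\varepsilon<t$, which proves correctness.

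For part 2, begin with the $d$-dimensional convex body $\mathcal W$ of candidates, and query the centroid of the current body. After a valid answer, retain the points whose trace is at least as large. After a counterexample, choose $\xi\ne0$ with $\xi^\top\Xi\xi\le0$, and retain the points where this linear function of $w$ is at least as large. If the function is identically zero, report infeasibility. The second kind of cut removes no valid candidate. At the end, return the valid query of largest trace, or report infeasibility if there was none.

Suppose that $w^*$ attains $J_\varepsilon$, and put $\vartheta=1/(8\Gamma\kappa)$. Since $\|\Xi\|\le3\Gamma\eta$ on $\mathcal W$, every point of $(1-\vartheta)w^*+\vartheta\mathcal W$ has margin at least $\varepsilon/2$. Each also has trace at least $J_\varepsilon-n\varepsilon$.

A half-space bounded by a hyperplane through the centroid contains at most a fraction $1-1/e$ of the volume [15]. After more than $2.2\,d\ln(1/\vartheta)$ cuts, some point of this homothetic copy has therefore been removed. It was removed by a valid candidate of larger trace, which solves (P). ∎

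### 5.2 A lower bound for all learners

**Theorem 5.2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $n\ge3$ and $\kappa\ge\kappa_0$. Consider a possibly randomised learner whose only access to the plant is through the verifier of Algorithm 1. Suppose that it solves (P) with probability at least $1/2$ for every smooth plant on a cube with $g\equiv0$ and $\|Df\|\le2$, under every tie-breaking rule of the verifier. Then its worst-case number of calls is at least*
$$c_0\min\{n\kappa^2,n^2\}-1.$$
*An initial sample counts as one call.*

*Proof.* Normalise $\eta=3/2$, take $\mathscr D=[-1,1]^n$, and put $\vartheta=16\varepsilon$. A $D\times D$ matrix of independent uniform signs has expected norm at most $C_0\sqrt D$, for an absolute constant $C_0\ge1$ [16, §4.4]. Choose $\kappa_0$ so that
$$D=\min\{\lfloor(n-1)/2\rfloor,\ \lfloor(128C_0\vartheta)^{-2}\rfloor\}\ge1.$$

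**Random plant.** Place as many disjoint complete bipartite graphs $K_{D,D}$ as possible on $\{1,\dots,n-1\}$. They cover $n'\ge n/2$ vertices and have $L=n'D/2$ edges. Give each edge an independent uniform sign $\varsigma_{ij}$. Define
$$c_{ij}^\pm=\sqrt{\frac\tau{2-\vartheta}}\,(e_i\pm e_j),$$
and call $c_{ij}^{\varsigma_{ij}}$ *present*.

By Lemma 3.4, there is a plant $f=e_nF$ such that $\nabla F$ lies in the convex hull of the present vectors and attains each of them in $\mathscr D$. By concavity, the verifier may always return $e_nc^\top$ with $c$ present. Let it break ties by a fixed order.

**A solution of large trace.** Let $\Sigma$ be the signed adjacency matrix of one component. Call the component *good* if $\vartheta\|\Sigma\|\le1/2$. Define a block-diagonal $Q$ using $I-\vartheta\Sigma$ on good components, $(1-\vartheta)I$ on bad ones, and $1$ elsewhere.

Its spectrum lies in $[1/2,3/2]$, and every present $c$ satisfies
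$$c^\top Qc/\tau=\frac{2-2\vartheta}{2-\vartheta}\le1-8\varepsilon.$$
By (3) and (7), $Q$ has margin $\varepsilon$ on $\Omega$.

By Markov's inequality, a component is bad with probability at most $1/64$. Hence, with probability at least $7/8$, at most one eighth of the components are bad. On this event, any solution of (P) is a valid $Q$ with
$$n-\operatorname{trace}Q\le\vartheta n'/8+n\varepsilon\le\vartheta n'/4.\tag{15}$$

If $Q$ has $\lambda>0$ for both signs of an edge, then (4) and $Q_{nn}\le1$ give $Q_{ii}+Q_{jj}<2-\vartheta$. Summing over edges and using (15), at most $Dn'/4=L/2$ edges have this property.

**Information per call.** Simulate a call by ranking all $2L$ vectors by increasing $\lambda$, and scanning until the first present one. Reveal the sign of every edge encountered. Each newly revealed sign ends the scan with probability $1/2$. So a call reveals at most two new signs on average.

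Suppose the learner makes at most $T$ calls, and submit its output in one more call. If the output is valid, this scan passes every vector with $\lambda\le0$. With probability at least $1/2-1/8$, at least $L/2$ signs have then been revealed. Therefore
$$2(T+1)\ge\frac38\cdot\frac L2\ge\frac{3nD}{64},$$
which proves the claim. ∎

For fixed $\Gamma\ge2$, Algorithm 2 is thus optimal up to a constant factor when $\kappa_0\le\kappa\le\sqrt n$. For all $\kappa\ge\kappa_0$ and $p\le n$, the better of the two learners is optimal up to a factor $O(\log\kappa)$.

## 6 Conclusion

The exponential character of the termination bound for maximum-trace CEGIS is real. The loop can take $\kappa^{\Theta(n)}$ iterations, and it can take exponentially many on quadratic plants or on boxes. A better choice of counterexamples cannot prevent this in general. A different learner can, at a cost of $n\varepsilon$ in the trace.

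Two qualifications matter in practice. First, the long runs rely on exact optimisation, since the optimal trace changes very little between iterations. They do not predict the behaviour of a solver with a fixed tolerance. Second, we have counted verifier calls, and have not bounded the cost of the global optimisation inside each call. The exact constant in the exponent $\Theta(n)$, and the logarithmic gap in §5, remain open.
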